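# Distribution-Free Meta-Learning of Shared Representations Takes Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much computation is needed to meta-learn a shared representation when every task has its own arbitrary input distribution. Suppose each task is separated, with inverse-polynomial margin, by a linear head on $k\le\mathrm{polylog}(d)$ unknown features of a $d$-dimensional input. The features may be linear or computed by a constant-depth ReLU network of polylogarithmic width. We give a quasi-polynomial-time meta-algorithm that uses $k+1$ examples per training task and then learns a new task to error $\varepsilon$ from the optimal $O(k/\varepsilon)$ examples. Conversely, quasi-polynomial time is necessary already for $\log d$ linear features, both unconditionally for statistical-query methods and, under a lattice assumption, for all algorithms. For convex Lipschitz losses, the same meta-update gives a preconditioned gradient method that approaches the optimal task-averaged regret rate in polynomial time for every fixed $k$.

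## 1. Introduction

A meta-learner uses earlier tasks to reduce the data needed on later ones. Khodak, Balcan & Talwalkar (2019) showed that this can be done efficiently with no assumption on how the data are generated. If the optimal parameters of $G$-Lipschitz convex tasks lie in a set of diameter $D^*$, then learning an initialization for online gradient descent (OGD) drives the average regret over $m$ rounds to

$$O(GD^*\sqrt m).\tag{1}$$

They left open whether scalable methods exist for multi-modal environments and for *shared representations*.

In a shared-representation model, task $t$ is solved by $x\mapsto\langle v_t,h(x)\rangle$ for one unknown map $h:\mathbb R^d\to\mathbb R^k$. Since Baxter (2000), the statistical benefit of this structure has been established by analyzing

$$\min_h\ \sum_t\ \min_{v_t\in\mathbb R^k}\ \sum_i L\big(\langle v_t,h(x_{t,i})\rangle,\,y_{t,i}\big).\tag{2}$$

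Given enough tasks, the number of examples per task then scales with $k$ instead of $d$. However, the known general methods for solving (2) take exponential time, even for linear $h$. Efficient alternatives assume well-behaved inputs, or have bounds polynomial in norms and inverse margins, which may be as large as $d$.

We show that the cost of the distribution-free problem is quasi-polynomial. Our meta-learner never estimates $h$. It learns to name, for any $k+1$ inputs, one labeling that no task will produce. The labelings that survive form a class of VC dimension at most $k$, which is all a few-shot learner needs. Our contributions are as follows.

- For halfspaces with margin $\gamma$ in a common $k$-dimensional subspace, we obtain $k\log_2(em/k)$ mistakes on all but a bounded number of adversarial tasks. That number is $d^{O(q)}$, and the time per task is $m^{O(k)}d^{O(q)}$, where $q=O(k^2\log(2k)\log(2k/\gamma))$.
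- We prove that time $d^{\Omega(\sqrt k/\log k)}$ is necessary, even if the task parameters take only $k$ distinct values. Thus no single polynomial bound covers all ranks, and for $k=\lceil\log d\rceil$ our upper and lower bounds are both quasi-polynomial.
- Because the margin enters the exponent only through its logarithm, the upper bound extends to deep ReLU representations.
- For convex losses, we give an analog of (1) for parameters near a subspace, in time $d^{O(k)}$.
- In the statistical setting, training tasks with $k+1$ examples each yield the optimal few-shot error rate $k/m$.

### 1.1. Related Work

**Gradient-Based Meta-Learning:** Following Khodak et al. (2019), Saunshi et al. (2020) showed that an initialization for linear regression cannot exploit a shared direction, while one for a two-layer linear network can. Collins et al. (2022) proved subspace recovery for MAML. Both analyses use isotropic inputs. Bullins et al. (2019) and Denevi et al. (2019) allow general data and learn one regularizer for all tasks, with norm-dependent guarantees.

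**Efficient Representation Learning:** Balcan, Blum & Vempala (2015) learn halfspaces in a common subspace under isotropic log-concave distributions. Results for regression and convex objectives (Tripuraneni et al., 2021; Even & Massoulié, 2025) use concentration, conditioning or task-diversity assumptions. To our knowledge, no subexponential-time algorithm was known for our setting.

**Statistical LTL:** The closest work on learning-to-learn (LTL) is that of Aliakbarpour et al. (2024). They show that $k+2$ examples per task suffice for affine heads under arbitrary distributions, with no margin assumption. Their learner minimizes the number of non-realizable samples over all representations. We take from them the use of small tuples as the training signal, and we replace that search by an explicit algorithm.

**Techniques:** Rational approximation of the sign function is due to Newman (1964). It was applied to combinations of halfspaces by Beigel et al. (1995) and Klivans et al. (2004), and to ReLU networks by Telgarsky (2017). Our determinant potential follows rescaling methods for linear programming (Dunagan & Vempala, 2008). Section 3.2 uses linearization by minors, as in Bardet et al. (2020), and volume-sampling estimates like those of Guruswami & Sinop (2012). The lower bound interpolates a hard function on its typical range, an idea found in Daniely (2016), Alman & Williams (2017) and Tiegel (2023).

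## 2. Meta-Learning by Exclusion

Our methods are online-within-online. The within-task algorithm is parameterized by a positive definite matrix $Z$, which is updated whenever a task shows that it is wrong. We describe the update, then the parameterization, and then state upper and lower bounds. Throughout, $d\ge2$, $k\le d$, and $\langle A,B\rangle=\operatorname{tr}(AB)$ for symmetric matrices.

### 2.1. Task-Averaged Regret and Task Similarity

Each task $t\in[T]$ begins by revealing $m$ unlabeled inputs. The learner predicts their labels one at a time, seeing each label after predicting it. As in Khodak et al. (2019), the **task-averaged regret** (TAR) $\bar{\mathbf R}$ is the average over tasks of the learner's loss minus that of the task's comparator. Revealing the inputs first departs from their protocol. The statistical result of Section 3.3 does not need this, and the lower bound holds despite it.

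**Setting 2.1.** All inputs satisfy $\|x_{t,i}\|\le1$. There is an unknown $k$-dimensional subspace $U\subset\mathbb R^d$ such that every task has a parameter $\theta_t\in U$ with $\|\theta_t\|\le R$ and

$$1\le y_{t,i}\langle\theta_t,x_{t,i}\rangle\le\rho\qquad\text{for all }i\in[m].$$

The learner knows $k$ and $\rho\le R$, and its loss is the number of mistakes.

Margin $\gamma$ corresponds to $\rho=R=1/\gamma$. We keep the two parameters separate because only $\rho$ will enter the exponent.

### 2.2. The Meta-Update

We start from $Z=I_N$, with $N$ specified in each application. The unknown subspace will be encoded by a positive semidefinite (PSD) matrix $Z^*$ of trace one.

**Definition 2.1.** A pair $(A,B)$ of PSD matrices is a **cut** at $Z$ if $\langle Z,B\rangle>0$,

$$\langle Z,A\rangle\le\tfrac12\langle Z,B\rangle,\qquad\text{and}\qquad\langle Z^*,A\rangle\ge\langle Z^*,B\rangle .$$

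Given a cut, we update

$$Z^{-1}\ \leftarrow\ Z^{-1}+\frac{B-A}{8\langle Z,B\rangle}.\tag{3}$$

This is follow-the-regularized-leader on linear meta-losses, with regularizer $\operatorname{tr}Z-\log\det Z$.

**Lemma 2.1.** Under any sequence of cuts, $Z$ stays positive definite and $Z\succeq Z^*$. If each cut satisfies $\|B\|\le\kappa\langle Z,B\rangle$ for some $\kappa\ge2$, then there are $O(N\log(\kappa N))$ cuts in total.

### 2.3. Parameterizing Hypothesis Classes

Any $k+1$ vectors in $\mathbb R^k$ satisfy a nontrivial linear dependence $\sum_i\mu_iz_i=0$, so no homogeneous halfspace strictly realizes the labeling $\operatorname{sign}(\mu)$. The next lemma expresses this obstruction as a linear inequality in a lift of $U$.

For $V\in\mathbb R^{d\times k}$, let $p(V)\in\mathbb R^N$ list the monomials of degree at most $q$ in the entries of $V$, so $N=d^{O(q)}$. Write $y^{(i)}$ for $y$ with its $i$th sign flipped.

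**Lemma 2.2.** There is $q=O(k^2\log(2k)\log(2k\rho))$ with the following property. Given a tuple $X=(x_1,\dots,x_{k+1})$ in the unit ball, one can compute in time $d^{O(q)}$ PSD matrices $F_y(X)$, for $y\in\{\pm1\}^{k+1}$, of norm at most $d^{O(q)}$. For every $V$ with orthonormal columns and $p=p(V)$, they satisfy:

1. $\sum_yp^\top F_yp\ge(dR)^{-O(q)}$.
2. If some $\theta\in\operatorname{span}V$ with $\|\theta\|\le R$ has $1\le y_i\langle\theta,x_i\rangle\le\rho$ for all $i$, then

$$p^\top F_yp\le\frac1{2(k+1)}\sum_{i=1}^{k+1}p^\top F_{y^{(i)}}p .$$

Thus a realizable labeling scores at most half the average of its neighbors. The highest-scoring labeling cannot do so, which suggests excluding it.

**Definition 2.2.** The **excluded labeling** $\mathrm{ex}_Z(X)$ is the lexicographically first maximizer of $y\mapsto\langle Z,F_y(X)\rangle$. Given inputs $x_1,\dots,x_m$, let

$$H_Z=\big\{y\in\{\pm1\}^m:\ y_I\ne\mathrm{ex}_Z(x_I)\text{ for every increasing }(k+1)\text{-tuple }I\big\}.$$

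### 2.4. The Exclusion Algorithm

> **Algorithm 1 (Exclusion).** Set $Z=I_N$. For each task:
>
> 1. Compute $H_Z$ from the inputs.
> 2. Predict each label by majority vote over the members of $H_Z$ that agree with the labels seen so far, arbitrarily if there are none.
> 3. If the true labeling is not in $H_Z$, find a tuple $X$ whose labels are $y=\mathrm{ex}_Z(X)$. Apply (3) with $B=F_y(X)$ and $A=\frac1{2(k+1)}\sum_iF_{y^{(i)}}(X)$.

**Theorem 2.1.** In Setting 2.1, with $m>k$ and $q$ as in Lemma 2.2, Algorithm 1 updates $Z$ at most $K=d^{O(q)}\log(2R)$ times. On every other task it makes at most $k\log_2(em/k)$ mistakes. Hence

$$\bar{\mathbf R}\le k\log_2\frac{em}k+\frac{mK}T .$$

It uses $m^{O(k)}d^{O(q)}$ arithmetic operations per task.

*Proof Sketch.* For every $Z$, whether or not it encodes a subspace, $H_Z$ shatters no $k+1$ points. This gives the mistake bound whenever the true labeling is in $H_Z$. Otherwise, by Lemma 2.2, step 3 produces a cut for $Z^*=pp^\top/\|p\|^2$, where $p$ lifts an orthonormal basis of $U$. Lemma 2.1 limits how often this happens. ∎

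The leading term is the bound that the halving algorithm obtains when it is given $U$. For $k\le\mathrm{polylog}(d)$ and inverse-polynomial margin, $K$ is quasi-polynomial. For constant $k$ and $\rho$ it is polynomial, even when $R$ is exponential.

We next show that the exponent must grow with $k$. For this result, an *environment* is a distribution over tasks consisting of $m$ labeled examples. After meta-training, a learner sees all inputs of a fresh task and all its labels except one at a uniformly random position. Its *accuracy* is the probability of predicting that label.

A *statistical-query* (SQ) meta-learner (Kearns, 1998) trains by requesting approximate expectations of $[-1,1]$-valued functions of an entire task. This covers MAML and Reptile on any architecture, when their per-task updates are bounded and averaged to limited precision. To cover all algorithms, we use the following assumption.

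**Assumption 2.1 (continuous LWE).** Let $s$ be a uniformly random unit vector in $\mathbb R^n$. Let $a$ have density $\exp(-\pi\|a\|^2)$, and let $\zeta$ have density proportional to $\exp(-\pi n^2\zeta^2)$. For some $c_0>0$ and all large $n$, no circuit of size $2^{c_0n}$ has advantage $2^{-c_0n}$ in distinguishing independent samples $(a,\ 2\sqrt n\langle a,s\rangle+\zeta\bmod1)$ from samples whose second component is independent and uniform.

Bruna et al. (2021) give a polynomial-time quantum reduction to this problem from approximating worst-case lattice problems within polynomial factors. We assume its exponential hardness directly.

**Theorem 2.2.** There are constants $c>0$ and $k_0$ such that the following holds whenever $k\ge k_0$ and $\sqrt k\log k\le c\log d$. Let

$$m\le d^{\,c/(\sqrt k\log k)},\qquad S=d^{\,c\sqrt k/\log k}.$$

For each class below there is a random environment on which every learner in the class has expected accuracy at most $\frac12+\frac1S$:

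- (a) SQ meta-learners making at most $S$ queries, answered adversarially within tolerance $1/S$;
- (b) under Assumption 2.1, all meta-learners running in time $S$.

The environments satisfy Setting 2.1 with $\rho=3$ and $R=d^{O(1)}$, and in each of them $\theta_t$ takes at most $k$ values.

In particular, under the assumption, an online learner with total running time $S$ has expected TAR at least $(\frac12-\frac1S)m$. One may also view a task as the uniform distribution on its examples. Then $m/10$ samples leave error at least $0.9(\frac12-\frac1S)$, even if the training tasks are revealed in full.

For $k=\lceil\log d\rceil$, every few-shot learner therefore needs either time $d^{(\log d)^{1/2-o(1)}}$ or $2^{(\log d)^{1/2-o(1)}}$ examples. The obstacle is computational, since $\tilde O(dk^2)$ tasks with $O(k)$ examples each suffice statistically for constant error (Aliakbarpour et al., 2024).

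## 3. Guarantees for Deep, Convex and Statistical Meta-Learning

### 3.1. Deep Representations

**Setting 3.1.** The representation $h:\mathbb R^d\to\mathbb R^k$ is an unknown ReLU network with $L$ layers of width at most $w$. Its weight matrices and bias vectors have norm at most $\Lambda\ge1$. Inputs lie in the unit ball, and each task has a unit vector $v_t$ with $y_{t,i}\langle v_t,h(x_{t,i})\rangle\ge\gamma$, where $0<\gamma\le1$.

**Theorem 3.1.** In Setting 3.1, let $Q=\big(wL\log(4w\Lambda/\gamma)\big)^{O(L)}$. Algorithm 1, run on a fixed polynomial expansion of the inputs, satisfies the mistake and regret bounds of Theorem 2.1 with $K=d^{Q}$. It uses $m^{O(k)}d^{Q}$ operations per task.

The proof approximates $h$ by a rational map with a positive common denominator. Clearing that denominator preserves the labels and makes the representation linear in the monomials of $x$. It also makes $\rho$ superpolynomial, which is affordable because only $\log\rho$ enters the exponent. For constant $L$, polylogarithmic $w$, and polynomial $\Lambda$ and $1/\gamma$, the quantity $d^Q$ is quasi-polynomial.

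### 3.2. Convex Losses

For bounded predictions, a gradient-based within-task algorithm allows noise and an approximate subspace, with a smaller exponent.

**Setting 3.2.** Inputs lie in the unit ball, and prediction $\hat y$ incurs a convex $G$-Lipschitz loss $\ell_{t,i}(\hat y)$. The comparators $\theta_t$ lie within distance $D^*$ of a subspace $U$ of dimension $k\le d/2$. They satisfy $\|\theta_t\|\le R$ and $|\langle\theta_t,x_{t,i}\rangle|\le\rho$. After each task the learner receives a number $\tau_t\ge\sum_i\ell_{t,i}(\langle\theta_t,x_{t,i}\rangle)$, against which regret is measured.

If $\theta_t$ is some optimal action in hindsight over the ball of radius $R$, the learner can compute $\tau_t$ by convex optimization.

Let $C(\Sigma)$ be the matrix of all $2k\times2k$ minors of $\Sigma$, so now $N=\binom d{2k}$. On a task with regularized design matrix $\Sigma=\lambda I+\sum_ix_ix_i^\top$, we run OGD with the preconditioner

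$$P_Z(\Sigma)=\nabla_\Sigma\log\langle Z,C(\Sigma)\rangle .\tag{4}$$

It satisfies $\operatorname{tr}(P_Z(\Sigma)\Sigma)=2k$ for every $Z$, which plays the role of the VC bound. When a task has large regret, the sum of its gradients determines a cut.

**Theorem 3.2.** In Setting 3.2, preconditioned OGD with meta-update (3), as specified in Appendix B.5, uses $md^{O(k)}$ operations per task and achieves

$$\bar{\mathbf R}\le3G\sqrt{(k\rho^2+{D^*}^2)\,m}+\frac{G\rho m\,d^{O(k)}\log(2+R/\rho)}T .$$

The first term has the optimal order even when $U$ is known, provided $j=k+\lfloor{D^*}^2/\rho^2\rfloor$ is at most $\min\{m,d,R^2/\rho^2\}$. Indeed, cycling through $j$ coordinate vectors with random labels $\pm\rho$ and loss $G|\hat y-y|$ forces regret $\Omega(G\rho\sqrt{jm})$.

### 3.3. Distributional Learning-to-Learn

Now each task is a distribution $\mathcal P$ over labeled examples, drawn from an arbitrary environment $\mathcal Q$. We assume that Setting 2.1 or Setting 3.1 holds almost surely.

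Run Algorithm 1 on $T$ tasks with $k+1$ examples each. Let $Z$ be its state before a uniformly random one of these tasks. Given $m-1$ labeled examples and a test input from a new task, insert the test input at a uniformly random position. Then apply the one-inclusion rule (Fact A.2) to $H_Z$.

**Theorem 3.3.** With $K$ as in Theorem 2.1 or Theorem 3.1, the probability of misclassifying the test input is at most

$$\frac km+\binom m{k+1}\frac KT .$$

Thus $m=\lceil2k/\varepsilon\rceil$ and $T=K\cdot O(1/\varepsilon)^{k+2}$ give error $\varepsilon$. For $k\ge2$, error $\Omega(k/m)$ is unavoidable in general even when the representation is known (Haussler et al., 1994).

## 4. Conclusion

With inverse-polynomial margin, shared linear representations and narrow constant-depth ReLU representations can be meta-learned in quasi-polynomial time under arbitrary task distributions, at the optimal few-shot rate. Unlike closeness to a single parameter, this kind of task similarity cannot in general be exploited in polynomial time, either by SQ methods or, under Assumption 2.1, by any method.

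Our algorithms are not practical, and two gaps remain. For bounded $\rho$, the exponent for classification lies between roughly $\sqrt k$ and $k^2$. For constant $k$, we do not know whether the factor $\log\rho$ can be removed. That question resembles the open problem of learning an intersection of two halfspaces in polynomial time (see Alman et al., 2026).

## References

- Aliakbarpour, Bairaktari, Brown, Smith, Srebro, Ullman. Metalearning with very few samples per task. COLT 2024.
- Alman, Patel, Servedio. Learning functions of halfspaces. arXiv:2603.08700, 2026.
- Alman, Williams. Probabilistic rank and matrix rigidity. STOC 2017.
- Balcan, Blum, Vempala. Efficient representations for lifelong learning and autoencoding. COLT 2015.
- Bardet et al. Improvements of algebraic attacks for solving the rank decoding and MinRank problems. ASIACRYPT 2020.
- Baxter. A model of inductive bias learning. JAIR, 2000.
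- Beigel, Reingold, Spielman. PP is closed under intersection. JCSS, 1995.
- Bruna, Regev, Song, Tang. Continuous LWE. STOC 2021.
- Bullins, Hazan, Kalai, Livni. Generalize across tasks: efficient algorithms for linear representation learning. ALT 2019.
- Collins, Mokhtari, Oh, Shakkottai. MAML and ANIL provably learn representations. ICML 2022.
- Daniely. Complexity theoretic limitations on learning halfspaces. STOC 2016.
- Denevi, Stamos, Ciliberto, Pontil. Online-within-online meta-learning. NeurIPS 2019.
- Dunagan, Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. Math. Programming, 2008.
- Even, Massoulié. Meta-learning of shared linear representations beyond well-specified linear regression. arXiv:2501.18975, 2025.
- Guruswami, Sinop. Optimal column-based low-rank matrix reconstruction. SODA 2012.
- Haussler, Littlestone, Warmuth. Predicting {0,1}-functions on randomly drawn points. Information and Computation, 1994.
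- Kearns. Efficient noise-tolerant learning from statistical queries. JACM, 1998.
- Khodak, Balcan, Talwalkar. Provable guarantees for gradient-based meta-learning. ICML 2019.
- Klivans, O'Donnell, Servedio. Learning intersections and thresholds of halfspaces. JCSS, 2004.
- Newman. Rational approximation to |x|. Michigan Math. J., 1964.
- Sauer. On the density of families of sets. J. Combin. Theory A, 1972.
- Saunshi, Zhang, Khodak, Arora. A sample complexity separation between non-convex and convex meta-learning. ICML 2020.
- Telgarsky. Neural networks and rational functions. ICML 2017.
- Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. COLT 2023.
- Tripuraneni, Jin, Jordan. Provable meta-learning of linear representations. ICML 2021.

## A. Background

The *weight* of a polynomial is the sum of the absolute values of its coefficients. It is subadditive and submultiplicative.

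### A.1. Classes of Bounded VC Dimension

Let $H\subset\{\pm1\}^m$ have VC dimension at most $k\le m$.

**Fact A.1** (Sauer, 1972). $|H|\le\sum_{j\le k}\binom mj\le(em/k)^k$.

**Fact A.2** (Haussler et al., 1994). There is a rule, computable in time $\mathrm{poly}(|H|,m)$, that predicts $y_i$ from the other coordinates of $y$ and, for each $y\in H$, errs for at most $k$ indices $i$.

### A.2. Newman Polynomials

For integers $c,J\ge1$, let

$$r(a,\nu)=\prod_{j=0}^J(a+2^{-j}\nu)^c .$$

**Lemma A.1.** If $\nu>0$ and $2^{-J}\nu\le a\le\nu$, then $r(-a,\nu)^2\le9^{-c}\,r(a,\nu)^2$.

*Proof.* Each ratio $|a-2^{-j}\nu|/(a+2^{-j}\nu)$ is at most $1$. For some $j$ we have $2^{-j}\nu\le a\le2^{1-j}\nu$, and that ratio is at most $1/3$. ∎

### A.3. Compound Matrices

Let $C(M)$ be the matrix of $2k\times2k$ minors of $M$. The Cauchy–Binet formula gives $C(MM')=C(M)C(M')$. For symmetric $\Sigma$, the eigenvalues of $C(\Sigma)$ are the products of $2k$ eigenvalues of $\Sigma$.

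**Lemma A.2.** Let $\Sigma\succ0$, let $Z\ne0$ be PSD, and let $P=P_Z(\Sigma)$. For every vector $g$, we have $C(\Sigma+gg^\top)\succeq C(\Sigma)$ and

$$\langle Z,C(\Sigma+gg^\top)-C(\Sigma)\rangle=\langle Z,C(\Sigma)\rangle\,g^\top Pg .$$

Moreover, $P\succeq0$ and $\operatorname{tr}(P\Sigma)=2k$.

*Proof.* We have $C(MM^\top)=\sum_IC(M_I)C(M_I)^\top$, summed over sets $I$ of $2k$ columns. Appending the column $g$ to $M=\Sigma^{1/2}$ only adds PSD terms. Every minor of $\Sigma+tgg^\top$ is affine in $t$, which gives the identity and hence $P\succeq0$. The trace formula is Euler's identity for a homogeneous polynomial of degree $2k$. ∎

## B. Proofs of Theoretical Results

### B.1. The Meta-Update

*Proof of Lemma 2.1.* For a cut at $Z$, let

$$E=\frac{Z^{1/2}(B-A)Z^{1/2}}{\langle Z,B\rangle}.$$

This is a PSD matrix of trace $1$ minus a PSD matrix of trace at most $1/2$. Hence $\|E\|\le1$, $\operatorname{tr}E\ge1/2$ and $\operatorname{tr}E^2\le2$.

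The new inverse is $Z^{-1/2}(I+E/8)Z^{-1/2}$, which is positive definite. Since $\log(1+a)\ge a-a^2$ for $|a|\le1/2$, the update increases $\log\det Z^{-1}$ by at least $\frac1{16}-\frac1{32}=\frac1{32}$.

The quantity $\langle Z^{-1},Z^*\rangle$ starts at $1$ and never increases, because $\langle Z^*,B-A\rangle\le0$. Thus the PSD matrix $Z^{-1/2}Z^*Z^{-1/2}$ has trace at most $1$, which gives $Z^*\preceq Z$.

Under the condition on $B$, after $K$ cuts we have $Z^{-1}\preceq(1+K\kappa)I$. Therefore $K/32\le N\log(1+K\kappa)$, so $K=O(N\log(\kappa N))$. ∎

Rounding the scalar $1/(8\langle Z,B\rangle)$ down to a power of two changes only the constant $1/32$. For dyadic inputs and $R$ a power of two, this keeps the bit lengths in Algorithm 1 polynomial in $N$, $\log R$ and the input precision.

### B.2. Upper Bound

*Proof of Lemma 2.2.* Use the polynomial $r$ of Appendix A.2 with

$$c=\lceil\log_9(2k+2)\rceil,\qquad J=\lceil\log_2(4\rho(k+1))\rceil .$$

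Set $\delta=(k+1)c(J+1)$ and $q=k\delta$.

**Scores.** For $\mu\in\mathbb R^{k+1}$ and $\nu=\|\mu\|$, define

$$T_y^\pm(\mu)=\prod_{i=1}^{k+1}r(y_i\mu_i,\pm\nu)^2,\qquad f_y=\tfrac12\big(T_y^++T_y^-\big).$$

Separate the even and odd powers of $\nu$ to write $\prod_ir(y_i\mu_i,\nu)=E_y(\mu)+\nu O_y(\mu)$. Since $\nu^2=\sum_i\mu_i^2$, both $E_y$ and $O_y$ are polynomials, of degrees at most $\delta$ and $\delta-1$. Then

$$f_y=E_y^2+\sum_i(\mu_iO_y)^2.\tag{5}$$

**Matrices.** Treat the entries of $V$ as variables. For $s\in\{\pm1\}^k$, put

$$z_i=V^\top x_i+\frac{s_i}{2R}e_i\quad(i\le k),\qquad z_{k+1}=V^\top x_{k+1},\qquad\mu_i^s=(-1)^i\det[z_j]_{j\ne i}.$$

The perturbations handle degenerate tuples. By Cramer's rule, $\sum_i\mu_i^sz_i=0$.

Substitute $\mu=\mu^s$ in (5). Each polynomial being squared then has degree at most $q$ in $V$. Let $F_y$ be the sum, over $s$ and over these polynomials, of the outer products of their coefficient vectors. Then $F_y$ is PSD and

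$$p(V)^\top F_y\,p(V)=\sum_sf_y(\mu^s).$$

Each $\mu_i^s$ has weight at most $M=k!(\sqrt d+1)^k$. Each polynomial being squared therefore has weight at most $(2(k+1)M)^\delta$. Thus $\|F_y\|\le\operatorname{tr}F_y\le d^{O(q)}$. Expanding the polynomials takes $d^{O(q)}$ operations.

**Property 1.** As a multilinear polynomial in $s$, the determinant $\det[z_1,\dots,z_k]$ has coefficient $(2R)^{-k}$ on $s_1\cdots s_k$. Hence some $s$ has $\nu=\|\mu^s\|\ge(2R)^{-k}$. Choose $y$ with $y_i\mu^s_i\ge0$ for all $i$. Every linear factor in $T_y^+$ is then at least $2^{-J}\nu$, so

$$f_y(\mu^s)\ge\tfrac12\big(2^{-J}(2R)^{-k}\big)^{2\delta}\ge(dR)^{-O(q)} .$$

**Property 2.** Write $\theta=Vv$, so $\|v\|\le R$. Fix $s$ and let $\mu=\mu^s$. If $\mu=0$, all scores vanish. Otherwise, the numbers $b_i=y_i\langle v,z_i\rangle$ lie in $[\frac12,\frac32\rho]$ and satisfy

$$\sum_i(y_i\mu_i)\,b_i=\Big\langle v,\sum_i\mu_iz_i\Big\rangle=0.$$

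Let $\alpha_+$ and $\alpha_-$ be the total magnitudes of the positive and of the negative entries of $(y_i\mu_i)_i$. The identity shows that each is at most $3\rho$ times the other. Since $\alpha_++\alpha_-\ge\nu$, both are at least $\nu/(4\rho)$. Consequently there are indices $i,j$ with

$$y_i\mu_i\le-2^{-J}\nu,\qquad y_j\mu_j\ge2^{-J}\nu .$$

Lemma A.1 gives $T_y^+\le9^{-c}T_{y^{(i)}}^+$. Since $r(a,-\nu)^2=r(-a,\nu)^2$, it also gives $T_y^-\le9^{-c}T_{y^{(j)}}^-$. Therefore $f_y\le9^{-c}\sum_lf_{y^{(l)}}$. Sum over $s$ and use $9^c\ge2(k+1)$. ∎

*Proof of Theorem 2.1.* The class $H_Z$ omits a labeling on every set of $k+1$ indices. By Fact A.1, $|H_Z|\le(em/k)^k$. If it contains the true labeling, each mistake at least halves a nonempty set of consistent members. This proves the mistake bound.

To compute $H_Z$, extend labelings one coordinate at a time, keeping those that violate no constraint within the prefix. Fact A.1 bounds the size of every intermediate list, which gives the running time.

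Let $V$ be an orthonormal basis of $U$, $p=p(V)$ and $Z^*=pp^\top/\|p\|^2$. The entries of $V$ lie in $[-1,1]$, so $\|p\|^2\le N$. We show by induction that each update uses a cut.

Since $y$ maximizes $\langle Z,F_y\rangle$, we have $\langle Z,A\rangle\le\frac12\langle Z,B\rangle$. Since $y$ is the true labeling, Property 2 gives $\langle Z^*,A\rangle\ge\langle Z^*,B\rangle$. The earlier updates were cuts, so $Z\succeq Z^*$, and Property 1 gives

$$\langle Z,B\rangle\ge2^{-k-1}\sum_{y'}\langle Z^*,F_{y'}\rangle\ge(dR)^{-O(q)} .$$

Lemma 2.1 now applies with $\kappa=(dR)^{O(q)}$ and yields $K=d^{O(q)}\log(2R)$. Each task that triggers an update costs at most $m$ mistakes. ∎

### B.3. Lower Bound

For a small absolute constant $c_1$, set

$$n=\Big\lfloor\frac{c_1\sqrt k\log d}{\log k}\Big\rfloor,\qquad u=\frac{2n}k,\qquad\Delta=\lceil70\sqrt{nu}\rceil,\qquad M=\binom{n+\Delta}\Delta .$$

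Take the constant $c$ of Theorem 2.2 small enough and $k_0$ large enough. Then $n\ge k$, $\Delta\le n$, $m\le e^{u/2}$ and $S\le2^{n/10}$. Also

$$\log M\le\Delta\log(2en/\Delta)=O(n\log k/\sqrt k),$$

so $2mkM\le d$ when $c_1$ is small. We will use $2^\Delta\le M$ and $\sum_{j\le\Delta}n^j/j!\le M$.

Each part of the theorem uses a family $\mathcal D_s$ and a null distribution $\mathcal D_\varnothing$ over pairs $\xi=(a,b)$.

- For (a), $s$ and $a$ are uniform in $\{0,1\}^n$. Under $\mathcal D_s$ we have $b=(-1)^{\langle a,s\rangle}$. Under $\mathcal D_\varnothing$, $b$ is an independent random sign.
- For (b), they are the two distributions of Assumption 2.1.

**Lemma B.1.** In both cases there are an explicit map $\phi$ into the unit ball of $\mathbb R^{2M}$ and vectors $v_s$ of norm $M^{O(1)}$ such that:

1. under $\mathcal D_\varnothing$, the vectors $\phi(\xi)$ and $-\phi(\xi)$ have the same distribution;
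2. under $\mathcal D_s$, $\langle v_s,\phi(\xi)\rangle\in[1,3]$ with probability at least $1-e^{-u}$.

*Proof.* **Case (a).** Let $\phi(a,b)=b\,(a^\alpha)_{|\alpha|\le\Delta}/\sqrt M$, padded with zeros. The first property is immediate.

By Hoeffding's inequality, $z=\langle a,s\rangle$ is within $\sqrt{nu}$ of its mean except with probability $2e^{-2u}\le e^{-u}$. Its possible values in this window lie in $\{z_0,\dots,z_0+\Delta\}$ for some integer $0\le z_0\le n$. There, by the binomial theorem,

$$(-1)^z=(-1)^{z_0}\sum_{j\le\Delta}(-2)^j\binom{z-z_0}j .$$

The right side is a polynomial in $a$ of degree at most $\Delta$ and weight at most $\sum_{j\le\Delta}(6n)^j/j!\le M^4$. Let $v_s$ be $\sqrt M$ times its coefficient vector. Inside the window, $\langle v_s,\phi(\xi)\rangle=1$.

**Case (b).** Let $\psi(x)=\big(\sqrt{|\alpha|!/\alpha!}\;x^\alpha\big)_{|\alpha|\le\Delta}$. The degree-$j$ blocks of $\psi(x)$ and $\psi(s)$ have inner product $\langle x,s\rangle^j$. Define

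$$\phi(a,b)=(\cos2\pi b,\ \sin2\pi b)\otimes\psi(a/\sqrt n)/\sqrt M$$

if $\|a\|\le\sqrt n$, and $\phi=0$ otherwise. Adding $1/2$ to $b$ negates $\phi$, which proves the first property.

Put $\omega=4\pi\sqrt n\langle a,s\rangle$. By scaling the blocks of $\psi(s)$, choose $v_s$ so that, for $\|a\|\le\sqrt n$,

$$\langle v_s,\phi(a,b)\rangle=2\operatorname{Re}\Big(e^{-2\pi\mathrm ib}\sum_{j\le\Delta}\frac{(\mathrm i\omega)^j}{j!}\Big).$$

Its norm is at most $2\sqrt M\sum_{j\le\Delta}(4\pi n)^j/j!=M^{O(1)}$.

Suppose that $\|a\|\le\sqrt n$, $|\langle a,s\rangle|\le\sqrt u$ and $|\zeta|\le1/12$. The Taylor remainder is then at most $(4\pi e/70)^{\Delta+1}\le2^{-\Delta}$. The inner product is therefore within $2^{1-\Delta}$ of $2\cos2\pi\zeta$, and it lies in $[1.5,2.5]$. By Gaussian tail bounds, the three conditions fail with total probability at most $e^{-n}+2e^{-\pi u}+e^{-n}\le e^{-u}$.

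The remaining slack lets us round $\phi$ toward zero to $O(\log d)$ bits without affecting either property. ∎

*Proof of Theorem 2.2.* **The environment.** Inside $\mathbb R^d$, take $mk$ disjoint coordinate blocks of size $2M$, indexed by $(i,j)\in[m]\times[k]$. Give each block a secret $s_{ij}$. The secrets are independent in case (a) and all equal in case (b).

To generate a task, draw uniform labels $y_i$ and independent samples $\xi_{ij}\sim\mathcal D_{s_{ij}}$. The input $x_i$ contains $y_i\phi(\xi_{ij})/\sqrt k$ in block $(i,j)$ for each $j$, and is zero elsewhere. The parameter $\theta^{(j)}$ contains $\sqrt k\,v_{s_{ij}}$ in block $(i,j)$ for each $i$, and is zero elsewhere. Then $\|x_i\|\le1$, $\|\theta^{(j)}\|\le d^{O(1)}$, and

$$y_i\langle\theta^{(j)},x_i\rangle=\langle v_{s_{ij}},\phi(\xi_{ij})\rangle .$$

For fixed secrets, each $\theta^{(j)}$ violates the inequalities of Setting 2.1 with probability at most $me^{-u}$, independently over $j$. All $k$ of them fail with probability at most $e^{-uk/2}=e^{-n}$. Let $\mathcal Q_s$ be the task distribution conditioned on at least one succeeding.

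Let $\mathcal Q_\varnothing$ be the unconditioned construction with samples from $\mathcal D_\varnothing$. By Lemma B.1, its labels are independent of its inputs. Every learner therefore has accuracy exactly $1/2$ on it.

**Part (a).** Fix a $[-1,1]$-valued function $f$ of a task. Replace the $mk$ null samples by planted ones, one at a time. With the other secrets fixed, the change in $\mathbb Ef$ at step $(i,j)$ is the Fourier coefficient at $s_{ij}$ of a function of $a$ bounded by $1$. By Parseval's identity, its root mean square over $s_{ij}$ is at most $2^{-n/2}$. Accounting also for the conditioning,

$$\Big(\mathbb E_s\big(\mathbb E_{\mathcal Q_s}f-\mathbb E_{\mathcal Q_\varnothing}f\big)^2\Big)^{1/2}\le mk2^{-n/2}+2e^{-n}\le2^{-n/3}.\tag{6}$$

Let the oracle return the null expectation whenever this is within tolerance, and the true expectation otherwise. Fix the learner's random bits, and consider the run in which every answer is null. Its queries and its final prediction rule do not depend on the secrets.

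By (6) and Markov's inequality, the actual run differs from this one with probability at most $S^32^{-2n/3}$. Applying (6) to the accuracy of the final rule bounds the expected accuracy by

$$\tfrac12+2^{-n/3}+S^32^{-2n/3}\le\tfrac12+\tfrac1S .$$

**Part (b).** Suppose a time-$S$ learner has accuracy above $\frac12+\frac1S$. Given challenge samples, build $\lfloor S\rfloor$ training tasks and one test task as above. Run the learner and accept if it predicts correctly.

The acceptance probability is $1/2$ under the null. Otherwise it is at least $\frac12+\frac1S-(S+1)e^{-n}$. The distinguisher has size $\mathrm{poly}(S,d)$. For small enough $c$ and large enough $k_0$, its size is below $2^{c_0n}$ and its advantage is above $2^{-c_0n}$. This contradicts Assumption 2.1. ∎

### B.4. Deep Representations

*Proof of Theorem 3.1.* Set $\Gamma=(2\Lambda)^L$ and $J=\lceil\log_2(2L\Lambda^L\Gamma\sqrt w/\gamma)\rceil$. Use the polynomial $r$ with $c=J$, and define

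$$D(a)=r(a,1)^2+r(-a,1)^2,\qquad\tilde\sigma(a)=\frac{a\,r(a,1)^2}{D(a)} .$$

The degree of $D$ is $\delta=2J(J+1)$, and $|\log_2D|\le\delta(J+1)$ on $[-1,1]$. Both $\tilde\sigma(a)$ and $\max\{a,0\}$ lie between $0$ and $a$. Together with Lemma A.1, this shows that they differ by at most $2^{-J}$ on $[-1,1]$.

**Approximation.** Replace each ReLU by $a\mapsto\Gamma\tilde\sigma(a/\Gamma)$, and call the resulting network $\tilde h$. Neither activation increases absolute values, so all pre-activations in both networks are at most $\Gamma$ in absolute value. Each layer multiplies the accumulated error by at most $\Lambda$ and adds at most $\sqrt w\,\Gamma2^{-J}$. Hence $\|\tilde h-h\|\le\gamma/2$ on the unit ball, and on every example

$$\gamma/2\le y\langle v_t,\tilde h(x)\rangle\le\Gamma .$$

**Clearing denominators.** We write layer $l$ of $\tilde h$ as $P_l/Q_l$, with $P_l$ a vector of polynomials and $Q_l$ a positive polynomial. Start from $P_0=x$ and $Q_0=1$.

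Let $a_j$ be the pre-activations of layer $l+1$ divided by $\Gamma$. Each $a_jQ_l$ is linear in $(P_l,Q_l)$. Set

$$Q_{l+1}=Q_l^{\,w\delta+1}\prod_jD(a_j),\qquad P_{l+1,j}=Q_{l+1}\,\Gamma\tilde\sigma(a_j).$$

These are homogeneous polynomials of degree $w\delta+1$ in $(P_l,Q_l)$, and each has weight at most $O(\Gamma(d+w))^{w\delta+1}$ as such. Put $\Delta=(w\delta+1)^L$. By induction:

- $\deg P_L\le\Delta$;
- $|\log_2Q_L|\le(J+1)\Delta$ on the unit ball;
- each entry of $P_L$ has weight at most $\exp(O(\Delta(J+\log d)))$.

**Reduction to Setting 2.1.** Map $x$ to its monomials of degree at most $\Delta$, divided by $\sqrt{\Delta+1}$. This vector lies in the unit ball of dimension $d'\le(d+1)^\Delta$.

The coefficient vectors of the polynomials $\langle v_t,P_L\rangle$ lie in a common subspace of dimension $k$. On every example,

$$\tfrac\gamma2\,2^{-(J+1)\Delta}\le y\langle v_t,P_L(x)\rangle\le\Gamma\,2^{(J+1)\Delta}.$$

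After rescaling, Setting 2.1 therefore holds with $\log\rho=O(J\Delta)$ and $\log R=O(\Delta(J+\log d))$. Theorem 2.1 gives $K\le d^{O(k^3J\Delta^2)}$, with the corresponding running time. Finally, $k\le w$ and $J=O(L\log(4w\Lambda/\gamma))$, which gives the stated exponent. ∎

### B.5. Convex Losses

Let $V$ and $E$ be orthonormal bases of $U$ and $U^\perp$. For each set $I$ of $k$ columns of $E$, let $p_I=C([V,E_I])$. Take $Z^*$ to be $\sum_Ip_Ip_I^\top$ scaled to have trace one.

**Lemma B.2.** For all $\Sigma\succ0$ and all vectors $g,\theta$,

$$\langle g,\theta\rangle^2\le\Big(\theta^\top\Sigma\theta+\frac{\operatorname{dist}(\theta,U)^2\operatorname{tr}\Sigma}k\Big)\,g^\top P_{Z^*}(\Sigma)\,g .$$

*Proof.* Let $P_U=V(V^\top\Sigma V)^{-1}V^\top$. Let $\sigma$ be the vector of eigenvalues of the Schur complement $E^\top(\Sigma-\Sigma P_U\Sigma)E$, so $\sum_i\sigma_i\le\operatorname{tr}\Sigma$.

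By Cauchy–Binet, $\langle Z^*,C(\Sigma)\rangle$ is a fixed multiple of $\det(V^\top\Sigma V)\,e_k(\sigma)$, where $e_k$ is the $k$th elementary symmetric polynomial. This function does not depend on the choice of $E$. We may therefore assume that $E$ diagonalizes the Schur complement at the given $\Sigma$.

The vectors $f_i=(I-P_U\Sigma)E_i$ are then $\Sigma$-orthogonal to $U$ and to each other, with $f_i^\top\Sigma f_i=\sigma_i$. The gradient of $\log(p_I^\top C(\Sigma)p_I)$ is $P_U+\sum_{i\in I}f_if_i^\top/\sigma_i$. Averaging over $I$ with weights proportional to $\prod_{i\in I}\sigma_i$ gives

$$P_{Z^*}(\Sigma)=P_U+\sum_i\frac{e_{k-1}(\sigma_{-i})}{e_k(\sigma)}f_if_i^\top\ \succeq\ P_U+\sum_i\frac{f_if_i^\top}{\sigma_i+\operatorname{tr}\Sigma/k}.$$

The inequality uses $e_k(\sigma)=\sigma_ie_{k-1}(\sigma_{-i})+e_k(\sigma_{-i})$ and $ke_k\le e_1e_{k-1}$.

Write $\theta=\theta'+\sum_i\alpha_if_i$ with $\theta'\in U$. Then $\|\alpha\|=\operatorname{dist}(\theta,U)$ and $\theta^\top\Sigma\theta=\theta'^\top\Sigma\theta'+\sum_i\alpha_i^2\sigma_i$. Also $\langle g,\theta'\rangle^2\le(\theta'^\top\Sigma\theta')(g^\top P_Ug)$. The Cauchy–Schwarz inequality completes the proof. ∎

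*Proof of Theorem 3.2.* Set

$$\lambda=m\min\{\rho^2/R^2,\,1/d\},\qquad b^2=2m(\rho^2+{D^*}^2/k),\qquad\eta=\frac b{G\sqrt{2k}},\qquad u=bG\sqrt{2k}.$$

Fix a task and let $P=P_Z(\Sigma)$. In round $i$, the algorithm predicts $\langle\hat\theta_i,x_i\rangle$ with $\hat\theta_i=-\eta P\sum_{j<i}g_j$. Here $g_j$ is $x_j$ times a subgradient of the $j$th loss at the prediction. Write

$$g=\sum_ig_i,\qquad a=\frac{g^\top Pg}{2kG^2},\qquad a^*=\frac{g^\top P_{Z^*}(\Sigma)g}{2kG^2}.$$

By Lemma A.2, $\sum_ig_i^\top Pg_i\le G^2\operatorname{tr}(P\Sigma)=2kG^2$. Therefore

$$\sum_i\langle g_i,\hat\theta_i\rangle=\frac\eta2\Big(\sum_ig_i^\top Pg_i-g^\top Pg\Big)\le\frac u2(1-a).\tag{7}$$

Since $\theta_t^\top\Sigma\theta_t\le2m\rho^2$ and $\operatorname{tr}\Sigma\le2m$, Lemma B.2 gives $|\langle g,\theta_t\rangle|\le u\sqrt{a^*}$. By convexity, the learner's loss is at most $\tau_t+u(\sqrt{a^*}+\frac{1-a}2)$.

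The algorithm updates $Z$ exactly when its loss exceeds $\tau_t+3u/2$. In that case $a^*\ge(1+a/2)^2\ge2a$, and it applies (3) with

$$A=\frac{C(\Sigma+gg^\top)-C(\Sigma)}{2kG^2},\qquad B=(1+a/2)^2\,C(\Sigma).$$

By Lemma A.2, this pair is a cut. Since $\lambda^{2k}I\preceq C(\Sigma)\preceq(\lambda+m)^{2k}I$ and $Z\succeq Z^*$, Lemma 2.1 applies with $\kappa=(1+m/\lambda)^{2k}$. Hence there are at most $d^{O(k)}\log(2+R/\rho)$ updates.

On a task that triggers an update, (7) bounds the regret against the zero vector by $u/2$. The zero vector loses at most $G\rho m$ more than $\theta_t$. Averaging over tasks and using $3u/2=3G\sqrt{(k\rho^2+{D^*}^2)m}$ proves the regret bound. Computing $P$ and the update takes $d^{O(k)}$ operations. ∎

### B.6. Online-to-Batch Conversion

*Proof of Theorem 3.3.* Let $\beta(Z)$ be the probability that $k+1$ independent examples from a fresh task carry their excluded labeling. Let $Z_t$ be the state before training task $t$. Given the past, that task triggers an update with probability $\beta(Z_t)$. There are at most $K$ updates, so the randomly chosen state satisfies $\mathbb E\beta(Z)\le K/T$.

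On the new task, the $m$ examples are i.i.d. given $\mathcal P$, and their sequence is independent of the test position. Each increasing $(k+1)$-tuple is distributed like a training sample. By a union bound, the true labeling lies outside $H_Z$ with probability at most $\binom m{k+1}K/T$. If it lies in $H_Z$, then by Fact A.2 at most $k$ of the $m$ equally likely test positions produce an error. ∎
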